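# Sharp rates for topologically penalized regression on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on a compact manifold in the span of the first $p$ Laplace–Beltrami eigenfunctions, for a regression function whose persistence diagram has $\nu$ points. Hacquard et al. (2022) proved that least squares penalized by total persistence exceeds the true persistence by at most $O(\nu p/\sqrt n)$. For the same estimator we bound the Wasserstein error of the whole diagram, with $\nu$ replaced essentially by $\sqrt{\min(\nu,p)}$. Our oracle inequality needs neither a Morse function nor a well-specified model, and no tuning of the penalty substantially improves the resulting rate. We then show that minimizing persistence over a confidence set keeps the same prediction rate and reduces the topological error to $O(\nu\sqrt{p\ln p/n})$. Once $\nu$ exceeds a constant, this is minimax optimal up to constants for $\nu\le p^{1/2-\delta}$, and up to logarithms for $\nu\le p$.

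## 1. Introduction

When covariates lie on a manifold, a regression function can be estimated by expanding it in Laplace–Beltrami eigenfunctions. The fit may be accurate in mean square and still have many spurious peaks and cycles. Persistent homology quantifies these features, and it has been used as a regularizer by Chen et al. (2019) and Brüel-Gabrielsson et al. (2020); see Carrière et al. (2026) for a survey.

The closest work to ours is that of Hacquard, Balasubramanian, Blanchard, Levrard and Polonik (2022). Their main theorem concerns least squares penalized by the total persistence of the fit. It bounds the prediction error and the amount by which the fitted persistence exceeds the true one. With $p$ eigenfunctions, the first bound is useful from about $p\ln p$ observations on, while the second requires $n\gg p^2$. To our knowledge it has not been improved, and no lower bound is known in this model.

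Rates for persistence diagrams in regression have mostly been studied in the bottleneck distance (Bubenik et al., 2010; Henneuse, 2026), which does not see an accumulation of small features; see also Bauer et al. (2017) in dimension one. Wasserstein stability is known for Lipschitz functions (Cohen-Steiner et al., 2010) and for cell complexes (Skraba and Turner, 2020). Buhovsky et al. (2022) bound the barcode of a single combination of eigenfunctions, using the polynomial approximation method of Yomdin (1985). Our analysis of the penalized estimator borrows from the last two approaches.

The table summarizes our results for noise level $\sigma$, penalty level $\mu$ and $1\le\nu\le p$ topological features. The last column is optimized in $\mu$. The second row omits an arbitrarily small power of the signal-to-noise ratio.

| | Estimator | Squared $L^2$ error | Topological error |
|---|---|---|---|
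| Hacquard et al. | penalized | $\sigma^2p/n+\mu^2p\nu^2$ | $\sigma\nu p/\sqrt n$ (excess persistence) |
| Theorems 1 and 2 | penalized | $\sigma^2p/n+\mu^2p\nu$ | $\sigma p\sqrt{\nu/n}$ (whole diagram) |
| Theorems 3 and 4 | constrained | $\sigma^2p/n$ | $\sigma\nu\sqrt{p\ln p/n}$ (whole diagram) |

The requirement $n\gg p^2$ thus turns out to be a real limitation of penalization, whereas the statistical problem only requires $n\gg p\ln p$. Our lower bounds hold on every compact manifold.

Section 2 describes the model and the known result. Section 3 introduces the two estimators. Section 4 states the theorems and discusses what remains open, and Section 5 contains the proofs.

## 2. Motivation

### 2.1 Laplace eigenbasis regression

Let $\mathcal M$ be a smooth compact Riemannian manifold of dimension $d\ge1$, without boundary. We observe
$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
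The $X_i$ are independent and uniform on $\mathcal M$. The $\varepsilon_i$ are i.i.d., independent of the design, and sub-Gaussian with parameter $\sigma^2$.

We write $\|\cdot\|$ for the $L^2$ norm under the uniform distribution and $\|\cdot\|_n$ for its empirical version. For $p\ge2$, let $V_p$ be the span of the first $p$ orthonormal eigenfunctions $\Phi_j$ of the Laplace–Beltrami operator $\Delta$, whose eigenvalues are $\lambda_1\le\lambda_2\le\cdots$. On $V_p$, the norm $\|\cdot\|$ is the Euclidean norm of the coefficients. Let $\tilde f$ be the least squares estimator in $V_p$, and set
$$\rho=\sigma\sqrt{\frac pn},\qquad \rho_x=\sigma\sqrt{\frac{p+x}n},\qquad \tau_x=\sigma\sqrt{\frac{p(\ln p+x)}n}.$$
Positive constants $c,C$ depend only on $\mathcal M$ unless otherwise indicated, and may change from line to line.

### 2.2 Total persistence

Fix a field of coefficients. The sublevel sets of a continuous function $f$ on $\mathcal M$ have a persistence diagram in each degree (Chazal et al., 2016). Let $\nu(f)\in\mathbb N\cup\{\infty\}$ be the number of points with finite death time. There are $\zeta$ further points, where $\zeta$ is the total Betti number of $\mathcal M$. Following Hacquard et al., we replace their death time by $\max f$. The resulting intervals of positive length are the *bars* of $f$.

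The total persistence $\chi(f)$ is the sum of the lengths of the bars. We split it as $\chi=\chi_{\le k}+\chi_{>k}$, where $\chi_{\le k}$ accounts for the $k$ longest bars.

Consider partial matchings between the bars of $f$ and $g$ that preserve the degree. A matched pair costs the $\ell^1$ distance between its two birth–death points, and an unmatched bar costs its length. The Wasserstein distance $W_q(f,g)$ is the infimum of the $\ell^q$ norm of these costs. We have
$$|\chi(f)-\chi(g)|\le W_1(f,g),\qquad W_\infty(f,g)\le2\|f-g\|_\infty,\qquad|\chi_{\le k}(f)-\chi_{\le k}(g)|\le2k\|f-g\|_\infty.\tag{1}$$
The first inequality is immediate. The other two follow from the bottleneck stability theorem (Cohen-Steiner et al., 2007; Chazal et al., 2016).

### 2.3 The known oracle inequality

The estimator of Hacquard et al. for their penalty $\Omega_2$, with the normalization used in their proof, is
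$$\hat f_\mu\in\operatorname*{argmin}_{f\in V_p}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\mu\chi(f).\tag{2}$$
Suppose that $f^\star\in V_p$ is Morse, and let $k=\nu(f^\star)+\zeta$. At a fixed confidence level and for $n\ge Cp\ln p$, their Theorem 6 gives
$$\|\hat f_\mu-f^\star\|^2\le C(\rho^2+\mu^2pk^2),\qquad\chi(\hat f_\mu)-\chi(f^\star)\le C\Big(\frac{\rho^2}\mu+\mu pk^2\Big).\tag{3}$$
The best value of the second bound is of order $\sigma kp/\sqrt n$.

## 3. Methodology

### 3.1 Two types of regularization

Besides (2), we study the function of least persistence that is compatible with the data:
$$\check f\in\operatorname{argmin}\big\{\chi(f):\ f\in V_p,\ \|f-\tilde f\|\le C_0\rho_x,\ \|f-\tilde f\|_\infty\le C_0\tau_x\big\}.\tag{4}$$
Here $C_0$ is the constant of Lemma 5. This estimator does not use $\nu(f^\star)$.

Minimizing a complexity over a confidence set is a classical principle (Donoho, 1988; Davies and Kovac, 2001; Candès and Tao, 2007). Bauer et al. (2012) study the related deterministic problem of minimizing the number of critical points in a uniform ball.

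### 3.2 Contrasting the penalty and the constraint

The following informal picture explains the difference between the two estimators. The function $s\mapsto s^3/3-ts$ has a dip of depth $\frac43t_+^{3/2}$. When a feature is about to appear, the penalty therefore has zero derivative. Unlike the Lasso, it shrinks spurious features without removing them.

A function with few features can be on the verge of creating of order $p$ new ones. Making all of them small requires a large $\mu$, and this can shorten each true feature by about $\mu p$. The uniform constraint in (4) limits this shortening to $O(\tau_x)$.

## 4. Theoretical guarantees

For $x>0$, write $\pi_x=1-2e^{-x}-2p\,e^{-n/(Cp)}$.

### 4.1 Theoretical guarantees for the penalized estimator

**Theorem 1.** *Let $f^\star$ be bounded and measurable, and let $x,\delta>0$. With probability at least $\pi_x$, for all $\mu\ge0$, all $g\in V_p$ and all $k\in\{1,2,\dots,\infty\}$, every minimizer in (2) satisfies*
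$$\|\hat f_\mu-f^\star\|^2+\mu W_1(\hat f_\mu,g)\le C_\delta\big(r^2+\mu^2p\,m+\mu\chi_{>k}(g)\big),$$
*where*
$$r=\rho_x+\|f^\star-g\|_\infty,\qquad\Lambda=(1+\|g\|/r)^\delta,\qquad m=\min(k^2,\Lambda k,\Lambda p).$$

If $f^\star\in V_p$, take $g=f^\star$ and $k=\nu(f^\star)+\zeta$. Since $m\le k^2$, the theorem contains (3) up to constants. The choice $\mu=\sigma/\sqrt{nm}$ gives, for fixed $x$,
$$\|\hat f_\mu-f^\star\|^2\lesssim\frac{\sigma^2p}n,\qquad|\chi(\hat f_\mu)-\chi(f^\star)|\le W_1(\hat f_\mu,f^\star)\lesssim\sigma p\sqrt{\frac mn}.$$
The bound remains finite when $\nu(f^\star)=\infty$. The freedom to choose $g$ covers mis-specified models, an extension left open by Hacquard et al.

### 4.2 Limits of penalization: a negative result

The lower bounds are proved under the following assumption.

**Assumption 1.** The noise is $\mathcal N(0,\sigma^2)$, and $p\ge C$, $\nu\ge C$, $n\ge Cp\ln p$ for a sufficiently large constant $C$.

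They hold on the class
$$\mathcal F_\nu=\{f\in V_p:\ \nu(f)\le\nu,\ \|f\|\le p^4\rho\}.$$
The restriction on the norm only strengthens a lower bound. It also ensures that $\Lambda\le(1+p^4)^\delta$ on this class.

**Theorem 2.** *Under Assumption 1, in each of the following cases there is a Morse function $f^\star\in\mathcal F_\nu$ for which the conclusion holds with probability at least $1/4$, for every choice of minimizers.*

*(a) If $\mu\le c\sigma/\sqrt n$, then*
$$\chi(\hat f_\mu)-\chi(f^\star)\ge c\min\big(\rho^2/\mu,\ p\rho/\sqrt{\ln p}\big).$$

*(b) If $C\rho\sqrt{\ln p}/p\le\mu\le\rho$, then*
$$\|\hat f_\mu-f^\star\|^2\ge c\mu^2p\min(\nu,p),\qquad\chi(f^\star)-\chi(\hat f_\mu)\ge c\mu p\min(\nu,p).$$

*(c) If $\nu\le p/\ln^2p$, then*
$$\inf_{\mu\ge0}W_1(\hat f_\mu,f^\star)\ge c\,\sigma p\sqrt{\nu/n}.$$

Parts (a) and (b) show that, in these ranges, the first two terms of Theorem 1 are sharp up to the factor $\Lambda$. In part (c) the infimum is taken after seeing the data, so cross-validation cannot help. For fixed $\nu$, the worst-case Wasserstein rate of the optimally tuned penalized estimator is exactly $\sigma p/\sqrt n$.

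### 4.3 Theoretical guarantees for the constrained estimator

**Theorem 3.** *Let $f^\star\in V_p$, let $x,\delta>0$, and put $\Lambda=(1+\|f^\star\|/\rho_x)^\delta$. With probability at least $\pi_x$,*
$$\|\check f-f^\star\|\le2C_0\rho_x,\qquad\|\check f-f^\star\|_\infty\le2C_0\tau_x,\qquad\chi(\check f)\le\chi(f^\star),$$
*and, for every $k\ge1$,*
$$W_1(\check f,f^\star)\le\min\big\{8C_0k\tau_x+2\chi_{>k}(f^\star),\ C_\delta\Lambda p\rho_x\big\}.$$

With $k=\nu(f^\star)+\zeta$, the topological error is $O(\sigma k\sqrt{p\ln p/n})$. This improves the rate in (3) by a factor $\sqrt{p/\ln p}$, under weaker hypotheses and for a stronger loss. The next result shows that it is optimal, even if only the number $\chi(f^\star)$ is to be estimated.

**Theorem 4.** *Under Assumption 1, every estimator $\hat T$ satisfies*
$$\sup_{f^\star\in\mathcal F_\nu}\mathbb P\Big(|\hat T-\chi(f^\star)|\ge c\,\sigma\sqrt{\frac pn}\,\Psi\Big)\ge\frac14,\qquad\Psi=\begin{cases}\nu\sqrt{\ln(1+p/\nu^2)}&\text{if }\nu\le\sqrt p,\\ \min(\nu,p)/\ln^2p&\text{if }\nu>\sqrt p.\end{cases}$$

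By (1), the same bound holds for estimating the diagram in $W_1$. For $C\le\nu\le p^{1/2-\delta}$, both problems therefore have minimax rate $\sigma\nu\sqrt{p\ln p/n}$. The estimator $\check f$ is optimal within a factor $(\ln p)^{5/2}$ for $C\le\nu\le p$, and within $p^{o(1)}$ for larger $\nu$.

### 4.4 Theoretical prospects

We have not determined the exact logarithmic factor when $\nu$ is near or above $\sqrt p$, nor the best possible form of $\Lambda$. As in Hacquard et al., the eigenfunctions are assumed known, and the guarantees concern global minimizers of non-convex problems. Graph Laplacian eigenvectors and the efficient computation of (4) are not treated here.

## 5. Proofs for Section 4

### 5.1 Proof of Theorem 1

Put $\omega=p^{1/d}$. Weyl's law gives $\|v\|_{H^s}\le C_s\omega^s\|v\|$ on $V_p$. Apply the Sobolev embedding on balls of radius $1/\omega$. For $l\le4$ and points $z_j$ at mutual distance at least $c/\omega$, this yields
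$$\sum_j|\nabla^lv(z_j)|^2\le Cp\,\omega^{2l}\|v\|^2,\qquad v\in V_p.\tag{5}$$
In particular $\|v\|_\infty\le C\sqrt p\,\|v\|$.

Let $\xi\in V_p$ be the least squares fit of the noise $(\varepsilon_i)$. Let $\mathcal E_0$ be the event that $\frac12\|v\|^2\le\|v\|_n^2\le\frac32\|v\|^2$ for all $v\in V_p$.

**Lemma 5.** *With probability at least $\pi_x$, the event $\mathcal E_0$ holds, $\|\xi\|\le C_0\rho_x$, and $\|\nabla^l\xi\|_\infty\le C_0\omega^l\tau_x$ for $0\le l\le3$.*

*Proof.* The bound $\mathbb P(\mathcal E_0^c)\le2pe^{-n/(Cp)}$ is the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), applied as in Hacquard et al. Condition on a design in $\mathcal E_0$. For a linear form $\ell$ on $V_p$, the variable $\ell(\xi)$ is sub-Gaussian with parameter
$$\frac{\sigma^2}n\sup_{v\in V_p}\frac{\ell(v)^2}{\|v\|_n^2}.\tag{6}$$
For Gaussian noise this is its variance. A union bound over a $\frac12$-net of the unit sphere, of size at most $5^p$, gives $\|\xi\|\le C\rho_x$ except with probability $e^{-x}$.

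By (5), each component of $\nabla^l\xi(z)$ has parameter at most $C\omega^{2l}\rho^2$. A second union bound gives $|\nabla^l\xi|\le C\omega^l\tau_x$ on an $(\omega\sqrt p)^{-1}$-net of $\mathcal M$ of size at most $Cp^{1+d/2}$, except with probability $e^{-x}$. By (5) at order $l+1$, passing from the net to $\mathcal M$ adds at most $C\omega^l\|\xi\|\le C\omega^l\tau_x$. ∎

The next lemma adapts the straight-line homotopy argument of Skraba and Turner (2020) to piecewise polynomials. We use standard semialgebraic geometry (Bochnak et al., 1998): Sard's theorem, uniform finiteness, triangulation, Hardt triviality, and piecewise $C^1$ selection.

**Lemma 6.** *Let $\mathcal K$ be a triangulation of $\mathcal M$. Let $P$ and $u$ be continuous functions that are polynomials of degree at most $s$ on each simplex. For $q\in\{1,2\}$,*
$$W_q(P,P+u)\le C_s[u]_{\mathcal K},\qquad[u]_{\mathcal K}^q=\sum_{\dim E=d}\ \sup_E|u|^q,$$
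*where $E$ ranges over simplices of $\mathcal K$, and $C_s$ does not depend on $\mathcal K$.*

*Proof.* Replacing infinite death times by the maximum costs at most $\zeta\|u\|_\infty$, so we may work with the unmodified diagrams. Put $P_t=P+tu$. For a simplex $E$ of any dimension, let $Z_E(t)$ be the set of critical values of the restrictions of $P_t$ to the open faces of $E$, including its interior and its vertices. This set has at most $C_s$ elements.

For $a<b$ and a subcomplex $U$, set
$$\beta(U)=\dim H_*\big(U\cap\{P_t\le b\},\ U\cap\{P_t\le a\}\big).$$
Hardt triviality gives $\beta(E),\beta(\partial E)\le C_s$.

Both numbers vanish if $[a,b]$ misses $Z_E(t)$. Indeed, at each point of $E\cap P_t^{-1}[a,b]$ there is then a direction of strict decrease parallel to the open face containing that point. A partition of unity glues these directions into a vector field tangent to all faces. Its flow does not increase $P_t$, and it pushes $\{P_t\le b\}$ into $\{P_t\le a\}$.

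Adding the simplices one at a time and using the Mayer–Vietoris sequence, we get $\beta(\mathcal K)\le\sum_E(\beta(E)+\beta(\partial E))$. For a small interval around a value $y$, the number $\beta(\mathcal K)$ counts the bars with an endpoint at $y$. Hence
$$y\text{ is an endpoint of at most }C_s\,\#\{E:\ y\in Z_E(t)\}\text{ bars of }P_t.\tag{7}$$

After removing finitely many values of $t$, the following holds on each remaining interval of $[0,1]$:

- the set $\bigcup_EZ_E(t)$ consists of $C^1$ functions $y_1(t)<y_2(t)<\cdots$;
- the relation $y_i(t)\in Z_E(t)$ does not depend on $t$;
- when it holds, $y_i(t)=P_t(z(t))$ for a $C^1$ curve $z(t)$ of critical points in one open face of $E$.

In the last case $|y_i'(t)|=|u(z(t))|\le\sup_E|u|$. By bottleneck stability, the multiplicities of the bars $[y_i(t),y_j(t))$ and $[y_i(t),\infty)$ in each degree are locally constant, hence constant on the interval. Matching bars with the same labels and using (7) gives
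$$W_q(P_t,P_{t'})\le C_s|t-t'|\,[u]_{\mathcal K}.$$
The number of bars is bounded, so bottleneck stability extends this to the closed interval. Summing over the intervals finishes the proof. ∎

**Lemma 7.** *Let $q\in\{1,2\}$, $\delta>0$, $\gamma>0$, and let $f,g\in V_p$ satisfy $\|f-g\|\le\gamma$. Then*
$$W_q(f,g)\le C_\delta\,p^{1/q}\gamma\,(1+\|g\|/\gamma)^{\delta/2}.$$

*Proof.* Choose an integer $s>d$ with $d/s\le\delta/2$. Fix a smooth triangulation of $\mathcal M$, and let $\mathcal K_j$ be its Freudenthal subdivision with $2^j$ pieces per edge. These subdivisions are nested, have $O(2^{jd})$ simplices, and use finitely many shapes.

Let $I_j$ be continuous Lagrange interpolation of degree $s-1$ on $\mathcal K_j$. On a $d$-simplex $E$, the standard interpolation estimate (Brenner and Scott, 2008, Section 4.4) and the Sobolev embedding give
$$\sup_E|v-I_jv|\le C_s2^{j(d/2-s)}|v|_{H^s(E)},\qquad\sup_E|v|\le C_s2^{jd/2}\big(\|v\|_{L^2(E)}+2^{-js}|v|_{H^s(E)}\big).$$
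Sum the squares over $E$, and use Cauchy–Schwarz if $q=1$. For $v\in V_p$ and $2^j\ge\omega$, we obtain
$$[v-I_jv]_{\mathcal K_j}\le C_s2^{jd/q}(\omega2^{-j})^s\|v\|,\qquad[I_jv]_{\mathcal K_j}\le C_s2^{jd/q}\|v\|.$$

By Lemma 6, $W_q(I_jv,I_{j+1}v)$ also obeys the first bound, which is summable in $j$. The space of diagrams with finite $q$-th total persistence is complete for $W_q$ (Mileyko et al., 2011). Since $I_jv\to v$ uniformly, the limit diagram is that of $v$. Thus, for $2^J\ge\omega$,
$$W_q(v,I_Jv)\le C_s2^{Jd/q}(\omega2^{-J})^s\|v\|.$$
Applying Lemma 6 to $I_Jf$ and $I_Jg$ now yields
$$W_q(f,g)\le C_s2^{Jd/q}\big(\gamma+(\omega2^{-J})^s(2\|g\|+\gamma)\big).$$
Take the least $J$ such that $2^J\ge\omega(1+\|g\|/\gamma)^{1/s}$. ∎

In particular $\chi$ is finite and continuous on $V_p$, so the minimizers in (2) and (4) exist on $\mathcal E_0$. The last lemma plays the role of the cone inequality for the Lasso (Bickel et al., 2009).

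**Lemma 8.** *For $f,g\in V_p$, $k\ge1$ and $q\in\{1,2,\infty\}$,*
$$W_1(f,g)+\chi(g)-\chi(f)\le2k^{1-1/q}W_q(f,g)+2\chi_{>k}(g).$$

*Proof.* Take any matching, and let $\alpha$ be the sum of the costs of the $k$ longest bars of $g$. Their partners have total length at least $\chi_{\le k}(g)-\alpha$. Leaving all other bars unmatched gives
$$W_1(f,g)\le\alpha+\chi_{>k}(g)+\big(\chi(f)-\chi_{\le k}(g)+\alpha\big).$$
Bound $\alpha$ by Hölder's inequality and take the infimum over matchings. ∎

We can now prove the theorem, on the event of Lemma 5. Up to an additive constant, the criterion in (2) is
$$\|f-\tilde f\|_n^2+\mu\chi(f).\tag{8}$$
Least squares is an orthogonal projection for $\|\cdot\|_n$, so $\|\tilde f-g\|_n\le\|\xi\|_n+\|f^\star-g\|_\infty\le Cr$.

Put $\gamma=\max(\|\hat f_\mu-g\|,r)$. Apply Lemma 8 with $q=\infty$, using (1) and (5), and with $q=2$ and $q=1$, using Lemma 7. The best of the three bounds is
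$$W_1(\hat f_\mu,g)+\chi(g)-\chi(\hat f_\mu)\le C_\delta\sqrt{pm}\,\gamma+2\chi_{>k}(g).$$
Comparing (8) at $\hat f_\mu$ and at $g$ therefore gives
$$\|\hat f_\mu-\tilde f\|_n^2+\mu W_1(\hat f_\mu,g)\le Cr^2+C_\delta\,\mu\sqrt{pm}\,\gamma+2\mu\chi_{>k}(g).$$
On $\mathcal E_0$, the first term on the left is at least $\gamma^2/4-Cr^2$. The middle term on the right is at most $\gamma^2/8+C_\delta\mu^2pm$. Since $\|\hat f_\mu-f^\star\|\le2\gamma$, the theorem follows. ∎

### 5.2 Proof of Theorem 3

Here $\tilde f=f^\star+\xi$, so $f^\star$ is feasible in (4) on the event of Lemma 5. This gives the first three claims. Since $\chi(\check f)\le\chi(f^\star)$, Lemma 8 with $q=\infty$ and (1) give
$$W_1(\check f,f^\star)\le4k\|\check f-f^\star\|_\infty+2\chi_{>k}(f^\star).$$
The remaining bound is Lemma 7 with $q=1$. ∎

### 5.3 Proof of Theorem 2

We first build functions in $V_p$ on which many bars can be opened independently. The construction will also serve for Theorem 4. It uses the birth–death singularity of Morse theory (Milnor, 1965).

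**The local model.** Write $y=(y_1,y')\in\mathbb R^d$, with $y'$ absent if $d=1$. We need a smooth function $H$ with three properties:

- it equals $y_1$ outside a compact subset of $(-1,1)^d$;
- its only critical point is $0$;
- it equals $y_1^3/3+\eta|y'|^2$ on a cube $Q=[-a,a]^d$, for some $a,\eta>0$.

Let $\phi(s)$ equal $s^3/3$ near $0$ and $s$ for $|s|\ge\frac12$, with $\phi'>0$ away from $0$. Let $\phi_1\in C_c^\infty((-1,1)^{d-1})$ take values in $[0,1]$ and equal $1$ near $0$. Let $\phi_2\in C_c^\infty((-1,1)^d)$ equal $1$ near $Z=\{0\}\times\{\phi_1=1\}$. Set
$$H(y)=y_1+\phi_1(y')(\phi(y_1)-y_1)+\eta\,\phi_2(y)|y'|^2.$$
For small $\eta$ we have $\partial_1H>0$ outside $Z$, while $\nabla_{y'}H=2\eta y'$ on $Z$. So $H$ has the three properties. Also fix $b\in C_c^\infty((-1,1)^d)$ with $b=-y_1$ on $Q$.

**The global model.** Take a Morse function $F_0$ on $\mathcal M$ with distinct critical values. After an affine change of its values, it has no critical value in $[-2,2]$, and it is the first coordinate of a chart containing $[-1,1]^d$. Let $\nu_0=\nu(F_0)$, and let $k_0$ be the number of bars of $F_0$. Let $\Theta$ be smooth, zero on $[-1,1]$, with $\Theta'>0$ elsewhere. For small $h>0$, put
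$$G=h^{-2}\,\Theta\circ F_0+h^{-1}F_0.$$

The *cells* are the $N\asymp h^{-d}$ cubes $z_j+[-h,h]^d$ contained in $[-1,1]^d$, with $z_j\in3h\mathbb Z^d$. On cell $j$ use the coordinate $y=(z-z_j)/h$. Define $F=G(z_j)+H(y)$ on cell $j$, and $F=G$ outside the cells. This function is smooth. Let $B_j=b(y)$ on cell $j$ and $B_j=0$ elsewhere, and write $B(t)=\sum_jt_jB_j$.

Finally, set $|w|_{\mathcal M}=\max_{l\le3}h^l\|\nabla^lw\|_\infty$, and let $|w|_j$ be the same quantity restricted to cell $j$.

**Lemma 9.** *There is $\eta_0>0$ such that, for small $h$, numbers $T_j(f)$ and $L_j(f)$ can be attached to every smooth $f$ with $|f-F|_j<\eta_0$. Whenever they are defined, they satisfy the following.*

1. *$T_j(f)_+^{3/2}\le L_j(f)\le2T_j(f)_+^{3/2}$.*
2. *$|L_j(f+w)-L_j(f)|\le2\sup_{\text{cell }j}|w|$, and*
$$|T_j(f+w)-T_j(f)+h\,\partial_1w(z_j)|\le C\big(|f-F|_j+|w|_j\big)|w|_j.$$
3. *$T_j(F+B(t))=t_j$ and $L_j(F+B(t))=\frac43(t_j)_+^{3/2}$. If $0\le\alpha\le T_j(f)/2$, then $L_j(f-\alpha B_j)\le L_j(f)-\alpha\sqrt{T_j(f)}$.*
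4. *If $L_j(f)\ge\ell>0$ for $N'$ indices $j$, then $f$ has at least $N'$ bars of length at least $\ell$, whatever its values outside these cells.*
5. *If $|f-F|_{\mathcal M}<\eta_0$ and exactly $k$ of the $T_j(f)$ are positive, then $\chi_{>k_0}(f)=\sum_jL_j(f)$ and $\nu(f)\le\nu_0+k$. If moreover no $T_j(f)$ vanishes, then $f$ is Morse and has $k_0+k$ bars.*

*Proof.* On cell $j$, write $f=G(z_j)+H+u$ in the coordinate $y$. For small $\eta_0$, the cell contains no critical point outside $Q$. On $Q$, the function $y'\mapsto f(s,y')$ is strictly convex. Its minimizer $y^*(s)$ solves $2\eta y^*+\nabla_{y'}u(s,y^*)=0$, so $\|y^*\|_{C^2}\le C|f-F|_j$. The function $\psi(s)=f(s,y^*(s))$ satisfies
$$\psi'(s)=s^2+\partial_1u(s,y^*(s)),\qquad1\le\psi'''\le3,\qquad\psi'(\pm a)>0.$$
Define
$$T_j(f)=-\min\psi',\qquad L_j(f)=\int_{-a}^a(\psi')_-=\max_{s\le s'}\big(\psi(s)-\psi(s')\big).$$
The minimum of $\psi'$ is attained at a point $s_0=O(|f-F|_j)$, and
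$$\tfrac12(s-s_0)^2\le\psi'(s)+T_j(f)\le\tfrac32(s-s_0)^2.$$
Integrating gives item 1.

Adding $w$ changes $\psi$ by at most $\sup_{\text{cell }j}|w|$, and $y^*$ by at most $C|w|_j$. Evaluating the formula for $\psi'$ at the old and the new point $s_0$ then gives item 2. Adding $tB_j$ subtracts $t$ from $\psi'$. Also, when $T_j>0$, we have $\psi'\le-T_j/2$ on an interval of length at least $\sqrt{T_j}$. These two facts give item 3.

Critical points in the cell correspond to zeros of $\psi'$. There are none if $T_j<0$. If $T_j>0$ there are two, at $s_-<s_+$. They are nondegenerate, of indices $1$ and $0$, and their values differ by $L_j$.

In the latter case, the minimum of $f$ on the box $[s_-,a]\times[-a,a]^{d-1}$ is $\psi(s_+)$, and its minimum on the boundary of the box is $\psi(s_-)$. The component born at the interior minimum therefore survives for a time at least $L_j$. Different cells give different components. This proves item 4 for Morse functions, and uniform approximation gives the general case.

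For item 5, first suppose that no $T_j$ vanishes. Outside the cells and outside fixed small neighborhoods of the critical points of $F_0$, we have $|\nabla f|\ge(c-\eta_0)/h>0$. In these neighborhoods, $h^2f$ is within $C(h+\eta_0)$ of $\Theta\circ F_0$ in $C^2$. It thus has exactly one critical point in each of them, which is nondegenerate. So $f$ is Morse, with $2\nu_0+\zeta$ critical points outside the cells and $2k$ inside.

The critical values of $G$ are at distance at least $ch^{-2}$ from one another and from $[-1/h,1/h]$. Moreover $\|f-G\|_\infty\le C$. By bottleneck stability, the points of the diagram of $G$ have distinct partners in the diagram of $f$, and the endpoints of these partners use all the critical points outside the cells. They give $k_0$ bars of length at least $ch^{-2}$.

The other $k$ bars have both endpoints in cells, so their lengths are $O(1/h)$. The $k$ local minima are births, hence the $k$ points of index $1$ are deaths. The total length of these bars is therefore $\sum_jL_j$.

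If some $T_j$ vanishes, apply this to $f-\alpha\sum_jB_j$ and let $\alpha\downarrow0$. The number of bars stays bounded, so bottleneck stability allows us to pass to the limit. ∎

**Passing to $V_p$.** Take $h=R/\omega$, with $R$ large and $R\le\ln p$. Constants do not depend on $R$ until we fix its value. Let $\varphi\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal $1$ near $0$. The operator $S=\varphi(\Delta/\lambda_{p+1})$ is an $L^2$ contraction with range in $V_p$. Fix $t_0\in(0,1)$ such that $|B(t)|_{\mathcal M}\le\eta_0/4$ on $[-t_0,t_0]^N$, and define on this cube
$$f_t=S(F+B(t))\in V_p.$$

**Lemma 10.** *With $\kappa=CR^{-5d}$, we have*
$$|f_t-F-B(t)|_{\mathcal M}\le\kappa,\qquad|T_j(f_t)-t_j|\le\kappa,\qquad\big|L_j(f_t)-\tfrac43(t_j)_+^{3/2}\big|\le\kappa.$$
*For every $t\in\mathbb R^N$, we also have $|SB(t)-B(t)|_{\mathcal M}\le\kappa\max_j|t_j|$ and $\|SB(t)\|^2\le Ch^d\sum_jt_j^2$.*

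*Proof.* For any $\vartheta\in C_c^\infty(\mathbb R)$, the operators $\vartheta(\Delta/\lambda)$, $\lambda\ge1$, are uniformly bounded on $L^\infty$ (Burq et al., 2004, Corollary 2.2). Put $\omega_i^2=4^i\lambda_{p+1}\asymp4^i\omega^2$. For smooth $w$, write $w-Sw=\sum_{i\ge0}w_i$, where
$$w_i=\big(\varphi(\Delta/\omega_{i+1}^2)-\varphi(\Delta/\omega_i^2)\big)w.$$
The multiplier bound gives
$$\|w_i\|_\infty+\omega_i^{-4}\|\Delta^2w_i\|_\infty\le C\omega_i^{-8d}\|\Delta^{4d}w\|_\infty.$$
Interior elliptic estimates at scale $1/\omega_i$ then give $\|\nabla^lw_i\|_\infty\le C\omega_i^{l-8d}\|\Delta^{4d}w\|_\infty$ for $l\le3$. Summing over $i$,
$$|w-Sw|_{\mathcal M}\le CR^{3-8d}h^{8d}\|\Delta^{4d}w\|_\infty.$$
Since $3-8d\le-5d$, applying this to $F$ and $B(t)$ proves the two approximation bounds. The bounds on $T_j$ and $L_j$ follow from items 2 and 3 of Lemma 9. The $L^2$ bound holds because the $B_j$ have disjoint supports. ∎

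We always take $R$ so large that $\kappa\le\min(\eta_0/4,\,t_0^{3/2}/100)$. Our regression functions will be $Af_t$ with $A=O(p\rho)$. As $\|f_t\|\le Ch^{-2}\le Cp^2$, they satisfy the norm constraint of $\mathcal F_\nu$.

Let $\mathcal E$ be the event of Lemma 5 with $x=6$. Under Assumption 1 it has probability at least $0.99$, and on it
$$\|\xi\|\le C\rho,\qquad|\xi|_{\mathcal M}\le CR^3\rho\sqrt{\ln p}.$$
Inequality (5) also gives
$$\sum_j|v|_j^2\le CR^6p\|v\|^2,\qquad v\in V_p.\tag{9}$$

The next lemma places almost all cells at the threshold where a bar appears.

**Lemma 11.** *There are constants $R$ and $c_0\in(0,1)$ such that the following holds for large $p$. Let $0\le k\le N/50$ and $\sqrt{\ln p}\le K\le p$, and put*
$$A=K^2\rho,\qquad D=p\rho/K.$$
*There is a Morse function $f^\star=Af_t$, with $T_j(f_t)=t_0/2$ for $j\le k$ and $T_j(f_t)<0$ for $j>k$, such that:*

1. *If $w\in V_p$ and $|w|_{\mathcal M}\le\kappa A$, then $A\sum_{j>k}L_j(f_t+w/A)\le CD(\|w\|/\rho)^{3/2}$.*
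2. *With probability at least $1/4$, the event $\mathcal E$ holds and every $f\in V_p$ with $\|f-\tilde f\|\le c_0\rho$ satisfies $\chi_{>k_0+k}(f)\ge cD$.*

*Proof.* Let $t_j^\circ=t_0/2$ for $j\le k$ and $t_j^\circ=-p^{-3}$ otherwise. By Lemma 10, the continuous map $t\mapsto t^\circ+t-(T_j(f_t))_j$ sends the cube $t^\circ+[-\kappa,\kappa]^N$ into itself. Brouwer's theorem gives $t$ such that $T_j(f_t)=t_j^\circ$ for all $j$. Then $f_t$ is Morse, and $|f_t-F|_j\le C\kappa$ for $j>k$.

We start with item 2, which fixes $R$. Given a design in $\mathcal E_0$, the variable $U_j=-h\,\partial_1\xi(z_j)$ is centered Gaussian. Testing (6) with $v=SB_j$ shows that its variance is at least $c\sigma^2/(nh^d)=c\rho^2R^{-d}$. Hence $U_j\ge\beta\rho$ with probability at least $0.4$, where $\beta=cR^{-d/2}$.

The proportion of such indices lies in $[0,1]$ and has mean at least $0.4$. It is therefore at least $0.1$ with conditional probability at least $1/3$. This event and $\mathcal E$ hold together with probability at least $1/4$.

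On their intersection, let $f=\tilde f+v$ with $\|v\|\le c_0\rho$. By (9) and $N\asymp pR^{-d}$, all but $N/20$ cells satisfy
$$|\xi|_j\le CR^{3+d/2}\rho,\qquad|v|_j\le CR^{3+d/2}c_0\rho.$$
So at least $3N/100$ indices $j>k$ satisfy these bounds as well as $U_j\ge\beta\rho$. For these indices and large $p$ we have $|\xi+v|_j\le\kappa A$, and item 2 of Lemma 9 gives
$$A\,T_j(f/A)\ge\big(\beta-p^{-1}-CR^{3+d/2}(c_0+\kappa)\big)\rho.$$
Since $\kappa R^{3+d}\to0$ as $R\to\infty$, we can fix $R$, and then $c_0$, so that the right-hand side is at least $\beta\rho/2$ for large $p$.

By items 1 and 4 of Lemma 9, $f$ has at least $3N/100$ bars of length at least $A^{-1/2}(\beta\rho/2)^{3/2}=c\rho/K$. Removing $k_0+k$ of them leaves a total length of at least $cp\rho/K$. This proves item 2.

For item 1, Lemma 9 gives $AL_j(f_t+w/A)\le CA^{-1/2}|w|_j^{3/2}$ for $j>k$. By Hölder's inequality and (9), the sum is at most $CA^{-1/2}p\|w\|^{3/2}$, as claimed. ∎

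We now prove the three parts of the theorem, with $R$ fixed as in Lemma 11. Comparing (8) at $\hat f_\mu$ and at $\tilde f$ gives, on $\mathcal E_0$,
$$\tfrac12\|\hat f_\mu-\tilde f\|^2\le\mu\big(\chi(\tilde f)-\chi(\hat f_\mu)\big).\tag{10}$$

**Part (a).** Suppose $\mu\le c_1\rho/\sqrt p$. Apply Lemma 11 with $k=0$ and $K=\max(\sqrt{\ln p},\,C_1\mu p/\rho)$, and work on the event of its item 2. As $A\ge\rho\ln p$, item 1 applies to $w=\xi$ and gives $\chi_{>k_0}(\tilde f)\le CD$.

Put $v=\hat f_\mu-\tilde f$. By (10), (1) and (5),
$$\tfrac12\|v\|^2\le C\mu D+C\mu\sqrt p\,\|v\|\le C\rho^2/C_1+Cc_1\rho\|v\|.$$
Choose $C_1$ large and then $c_1$ small, so that $\|v\|\le c_0\rho$. Since $\chi_{>k_0}(f^\star)=0$, we obtain
$$\chi(\hat f_\mu)-\chi(f^\star)\ge cD-2k_0\|\xi+v\|_\infty\ge cp\rho/K-C\sqrt p\,\rho.$$
The ratio $K/\sqrt p$ is as small as we wish when $c_1$ is small and $p$ is large. The right-hand side is then at least $cp\rho/(2K)$, which proves (a).

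**Part (b).** Let $k=\min(\nu-\nu_0,N)$, $\ell_0=\frac43t_0^{3/2}$ and $A=c_2\mu p$. Let $t'$ have all coordinates equal to $-t_0$, and obtain $t$ by changing the first $k$ of them to $t_0$. Then $f^\star=Af_t$ is Morse, belongs to $\mathcal F_\nu$, and satisfies $\chi_{>k_0}(f^\star)\ge0.99Ak\ell_0$.

Work on $\mathcal E$ and put $g=Af_{t'}+\xi$. Once $c_2$ is fixed, the lower bound on $\mu$, with a large enough constant, makes $|\xi|_{\mathcal M}/A$ as small as needed. All $T_j(g/A)$ are then negative, so $\chi_{>k_0}(g)=0$. Moreover $\|g-f^\star\|_\infty\le CA$ and $\|g-\tilde f\|_n^2\le CA^2k/p$. Comparing (8) at $\hat f_\mu$ and at $g$ gives, for small $c_2$ and large $k$,
$$\chi(\hat f_\mu)\le\chi_{\le k_0}(f^\star)+CA+Cc_2Ak\le\chi_{\le k_0}(f^\star)+Ak\ell_0/10.\tag{11}$$
This proves the second inequality of (b).

Suppose now that $w=\hat f_\mu-f^\star$ satisfies $\|w\|\le c_3A\sqrt{k/p}$. By (9), at least half of the first $k$ cells have $|w|_j\le Cc_3A$. For small $c_3$, these cells have $L_j(\hat f_\mu/A)\ge\ell_0/2$. Item 4 of Lemma 9, together with (1) and (5), gives
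$$\chi(\hat f_\mu)\ge\chi_{\le k_0}(f^\star)-Cc_3A\sqrt k+(k/2-k_0)A\ell_0/2.$$
For large $k$ this contradicts (11). Hence $\|w\|^2\ge c\mu^2pk$, which proves the first inequality.

**Part (c).** Apply Lemma 11 with $k=\nu-\nu_0$ and $K=\sqrt{p/k}/c_4$, so that $D=c_4\rho\sqrt{pk}$. Work on the event of its item 2, and set
$$\alpha=C_2D/k,\qquad g=\tilde f-\alpha S\sum_{j\le k}B_j.$$
We will choose $C_2$ large, then $c_4$ small, then $p$ large. Lemma 10 gives
$$\|g-\tilde f\|\le CC_2c_4\rho\le\rho.$$
Since $k\le p/\ln^2p$, we have $k\|\xi\|_\infty\le D$ for large $p$, and both $\alpha/A$ and $|\xi|_{\mathcal M}/A$ tend to zero.

We bound the persistence of $\tilde f$ and of $g$ in three pieces. For the $k_0$ longest bars we use (1). For the cells $j\le k$ we use items 2 and 3 of Lemma 9, together with Lemma 10. For the other cells we use item 1 of Lemma 11. This gives
$$\chi(\tilde f)\le\chi(f^\star)+CD,\qquad\chi(g)\le\chi(f^\star)+CD+C\alpha-k\alpha\big(\sqrt{t_0/2}-2\kappa\big),$$
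with $C$ independent of $C_2$ and $c_4$. For large $k$ and $C_2$, it follows that $\chi(g)\le\chi(f^\star)-2D$.

Let $\mu\ge0$ be any value for which $W_1(\hat f_\mu,f^\star)\le D$. Then $\chi(\hat f_\mu)\ge\chi(f^\star)-D\ge\chi(g)+D$. Comparing (8) at $\hat f_\mu$ and at $g$ gives
$$\mu D\le\|g-\tilde f\|_n^2\le CC_2^2c_4^2\rho^2.$$
By (10), $\|\hat f_\mu-\tilde f\|^2\le C\mu D\le c_0^2\rho^2$ when $c_4$ is small. Lemma 11 then gives $\chi_{>k_0+k}(\hat f_\mu)\ge cD$. Since $f^\star$ has only $k_0+k$ bars, every matching leaves at least this much length unmatched.

Thus $W_1(\hat f_\mu,f^\star)\ge\min(c,1)D$ for all $\mu\ge0$ at once, which proves (c). ∎

### 5.4 Proof of Theorem 4

We reduce the problem to a Gaussian sequence model. We then use the standard mixture and moment-matching arguments for non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011; Collier et al., 2020).

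**Reduction.** Let $f^\star=Af_t$, and condition on a design in $\mathcal E_0$. The statistic $\tilde f$ is sufficient. It is Gaussian, with mean $Af_t$ and covariance at least $\frac{2\sigma^2}{3n}I$. Let
$$Z\sim\mathcal N(t,\varsigma^2I_N),\qquad\varsigma=c_5\rho R^{-d/2}/A.$$
By Lemma 10, $A\,S(F+B(Z))$ has the same mean and covariance at most $Cc_5^2\frac{\sigma^2}nI$. For small $c_5$, the data can therefore be simulated from $Z$ by adding independent noise.

Consequently, for two priors on $t$, the total variation distance between the laws of the data is at most $\mathbb P(\mathcal E_0^c)\le0.01$ plus the distance between the laws of $Z$.

**The case $\nu\le\sqrt p$.** Fix $R$ as before, and put $k=\nu-\nu_0$. Choose $k$ disjoint blocks of $N_1=\lfloor N/k\rfloor$ indices. Under the first prior, all $t_j$ equal $-t_0$. Under the second, one uniformly chosen coordinate in each block is changed to $t_0$, independently across blocks.

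Choose $A$ so that $(2t_0/\varsigma)^2=\ln(1+N_1/(10k))$. Then $A\asymp\rho\sqrt{\ln(1+p/\nu^2)}$. The chi-square divergence of the second law of $Z$ from the first is
$$\Big(1+\frac{e^{(2t_0/\varsigma)^2}-1}{N_1}\Big)^k-1\le e^{1/10}-1,$$
so their total variation distance is less than $0.17$.

By Lemmas 9 and 10, both priors are supported in $\mathcal F_\nu$. The values of $\chi(f^\star)$ under them differ by at least $A(0.99k\ell_0-C)\ge cAk$. An estimator with error less than half of this gap would identify the prior. The two error probabilities of any test sum to at least $0.82$, which proves the claim.

**The case $\nu>\sqrt p$.** Let $J=\lceil\ln p\rceil$. The uniform distance on $[-1,1]$ from $|s|^{3/2}$ to the polynomials of degree $J$ is at least $cJ^{-3/2}$ (Bernstein, 1938). The same holds for $s_+^{3/2}$, since $|s|^{3/2}=s_+^{3/2}+(-s)_+^{3/2}$. By Hahn–Banach duality, there are probability measures $\Pi_0,\Pi_1$ on $[-t_0,t_0]$ with the same first $J$ moments and
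$$\Gamma:=\int\tfrac43s_+^{3/2}\,d(\Pi_1-\Pi_0)\ge cJ^{-3/2}.$$

Take $R=CJ^{3/(10d)}$, with $C$ so large that $\kappa\le\Gamma/10$. Choose $A\asymp\rho R^{-d/2}$ so that $\varsigma=t_0$, and let $k=\min(\nu-\nu_0,N)$. Under prior $i$, draw $t_1,\dots,t_k$ independently from $\Pi_i$, and set the other coordinates to $-t_0$. Both priors are supported in $\mathcal F_\nu$.

Expand the density of one coordinate of $Z/\varsigma$, relative to $\mathcal N(0,1)$, in Hermite polynomials. The coefficients of degree at most $J$ agree under the two priors, and all moments of $t_j/\varsigma$ are bounded by $1$. The total variation distance between the laws of $Z$ is therefore at most
$$k\Big(\sum_{l>J}\frac1{l!}\Big)^{1/2},$$
which tends to zero as $p\to\infty$.

By (1) and Lemmas 9 and 10,
$$\Big|\chi(f_t)-\chi(G)-\tfrac43\sum_{j\le k}(t_j)_+^{3/2}\Big|\le k\kappa+C.$$
Since $k\ge\sqrt p/2$, we have $k\Gamma^2\to\infty$. By Chebyshev's inequality, under each prior and with probability tending to one, $\chi(f^\star)$ lies within $Ak\Gamma/4$ of a deterministic value. The two values differ by $Ak\Gamma$.

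The testing argument above shows that every estimator has, for some $f^\star\in\mathcal F_\nu$, an error of at least $Ak\Gamma/4$ with probability at least $1/4$. Finally,
$$Ak\Gamma\ge c\rho\min(\nu,p)R^{-3d/2}J^{-3/2}\ge c\rho\min(\nu,p)/\ln^2p.\qquad∎$$

## References

- U. Bauer, C. Lange, M. Wardetzky (2012). Optimal topological simplification of discrete functions on surfaces. *Discrete Comput. Geom.* 47.
- U. Bauer, A. Munk, H. Sieling, M. Wardetzky (2017). Persistence barcodes versus Kolmogorov signatures. *Found. Comput. Math.* 17.
- S. Bernstein (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2.
- P. Bickel, Y. Ritov, A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- J. Bochnak, M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- S. Brenner, R. Scott (2008). *The Mathematical Theory of Finite Element Methods*. Springer.
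- R. Brüel-Gabrielsson et al. (2020). A topology layer for machine learning. *AISTATS*.
- P. Bubenik, G. Carlsson, P. Kim, Z. Luo (2010). Statistical topology via Morse theory, persistence and nonparametric estimation. *Contemp. Math.* 516.
- L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević (2022). Coarse nodal count and topological persistence. arXiv:2206.06347.
- N. Burq, P. Gérard, N. Tzvetkov (2004). Strichartz inequalities and the nonlinear Schrödinger equation on compact manifolds. *Amer. J. Math.* 126.
- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- E. Candès, T. Tao (2007). The Dantzig selector. *Ann. Statist.* 35.
- M. Carrière, Y. Ike, T. Lacombe, N. Nishikawa (2026). Persistence-based topological optimization: a survey. arXiv:2603.24613.
- F. Chazal, V. de Silva, M. Glisse, S. Oudot (2016). *The Structure and Stability of Persistence Modules*. Springer.
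- C. Chen, X. Ni, Q. Bai, Y. Wang (2019). A topological regularizer for classifiers via persistent homology. *AISTATS*.
- D. Cohen-Steiner, H. Edelsbrunner, J. Harer (2007). Stability of persistence diagrams. *Discrete Comput. Geom.* 37.
- D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Y. Mileyko (2010). Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10.
- O. Collier, L. Comminges, A. Tsybakov (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26.
- P. L. Davies, A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.
- D. Donoho (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.
- O. Hacquard, K. Balasubramanian, G. Blanchard, C. Levrard, W. Polonik (2022). Topologically penalized regression on manifolds. *J. Mach. Learn. Res.* 23.
- H. Henneuse (2026). Persistence diagrams estimation of multivariate piecewise Hölder-continuous signals. *J. Mach. Learn. Res.* 27.
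- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Y. Mileyko, S. Mukherjee, J. Harer (2011). Probability measures on the space of persistence diagrams. *Inverse Problems* 27.
- J. Milnor (1965). *Lectures on the h-Cobordism Theorem*. Princeton University Press.
- P. Skraba, K. Turner (2020). Wasserstein stability for persistence diagrams. arXiv:2006.16824.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Y. Yomdin (1985). Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology* 24.
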